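# Moments Are Optimal Attention Memories: A Sharp Memory–Risk Law for In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can an attention memory of a given size predict, if its features and its decoder may both be chosen freely? We answer this for in-context linear regression with Gaussian covariates and tasks, general noise, dimension $d\to\infty$, and $N=d^\nu$ examples. We optimize over all *pooled* memories, a class that contains linear attention with any feature map and every order-invariant recurrent state. With $d^\beta$ bits and noninteger $1<\beta<\nu+1$, the optimal normalized risk converges to $1/J_{\lfloor\beta\rfloor}$. Here $J_P$ is the squared norm of the noise score projected onto polynomials of degree below $P$. Moments attain this value, so no learned feature map improves on them until the memory can hold the whole prompt. Up to logarithms, beating degree-$P$ moments requires $\min\{d^{P+1},Nd\}$ bits. Letting the query steer the aggregation, as softmax does, gains at most one degree. Unless the log noise density is a polynomial, one attention layer of polynomial precision needs width nearly $Nd$ to be efficient, whereas two aggregation rounds need $O(d^2)$.

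## 1 Introduction

An attention layer chooses what to record about each example before it knows which task the prompt describes. Anonymous (2026) computed the cost of one such choice. In fixed dimension, the complete degree-$P$ moments of a regression prompt retain information $J_P$, the squared norm of a polynomial projection of the noise score. This is less than the Fisher information $I_f$ unless the log density is a polynomial of degree at most $P$.

A trained network need not record moments. It can pass each example through an arbitrary feed-forward network, use positions, hash or subsample the examples, or weight them by softmax. The question for design is therefore: *what is the most that any memory of a given size can retain?* Moments look like a poor candidate. They take order $d^P$ numbers and, under Laplace noise, approximate a sign function by a low-degree polynomial. The efficient score has only $d$ coordinates.

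We prove that in high dimension moments are nevertheless optimal. The best risk is a step function of the memory exponent, and its levels are exactly those of the moment hierarchy. The steps continue until the prompt itself fits in memory, at which point all remaining information becomes available. Table 1 shows the law for Laplace noise.

**Table 1: Optimal risk over all pooled memories and all decoders.** Unit-variance Laplace noise, $W\sim\mathcal N(0,I_d)$, $N=\lfloor d^7\rfloor$, and $d^\beta$ bits.

| Memory exponent | $1<\beta<2$ | $2<\beta<4$ | $4<\beta<6$ | $6<\beta<8$ | $\beta>8$ |
|---|---|---|---|---|---|
| Limit of $N\cdot\text{risk}/d$ | $\infty$ | $1$ | $6/7$ | $218/271$ | $1/2$ |
| An optimal memory | — | Gram | degree 4 | degree 6 | the prompt |

The lower bound places no regularity condition on features or decoders, and both may depend on $N$. It also gives a width bound for a softmax layer with arbitrary tokenwise networks. A second aggregation round removes the obstruction, because its features can depend on an estimate of the task.

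## 2 Related Work

**Attention memories.** The closest work is Anonymous (2026), from which we take the risk criterion, the coefficients $J_P$ for the prior $\mathcal N(0,I_d)$, the polynomial losslessness criterion, and the two-layer score correction. Its lower bounds concern prescribed polynomial summaries in fixed dimension, and it leaves softmax open. Raj & Reddy (2026) formulate attention as pooling under a communication budget and study the benefit of depth for non-Gaussian task priors. Communication arguments for one attention layer appear in Sanford et al. (2023) and Peng et al. (2024), and our reduction from softmax follows their idea. Chen et al. (2026) give nearly tight space bounds for approximating attention on worst-case streams, using moments, coresets, and Hermite expansions. Our target is the leading constant of the Bayes risk on independent examples.

**Statistical compression.** Exact sufficiency is the subject of Pitman (1936) and Koopman (1936). Score projections go back to Godambe (1960) and Jarrett (1984). Huggins et al. (2017) propose polynomial approximate sufficient statistics, and Gribonval et al. (2021) study learning from general feature averages. Li et al. (2019) prove worst-case lower bounds for sketching regression losses. Dagan et al. (2019) and Sharan et al. (2019) prove quadratic memory lower bounds for regression. These results do not determine the efficiency of the best summary of a given size.

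**Proof ingredients.** Bounding the Fisher information of a message and applying van Trees is the method of Barnes et al. (2019). Applied directly, it is uninformative beyond order $d$ bits. We combine it with the Maurey–Pisier rotation (Pisier, 1986) and a minorization in the style of Nummelin (1978). Polynomial staircases also occur for random-feature regression (Ghorbani et al., 2021), where the predictor is linear in a specified feature family. Here the features are optimized and the decoder is arbitrary.

## 3 The Best Memory of a Given Size

### 3.1 Task, risk, and pooled memories

The prompt $D$ consists of records $Z_i=(X_i,Y_i)$, $i\le N$, with

$$W\sim\mathcal N(0,\rho_d^2I_d/d),\qquad X_i\sim\mathcal N(0,I_d),\qquad Y_i=X_i^\top W+\varepsilon_i,\qquad \varepsilon_i\sim f .$$

The task, covariates, errors, and query $X_q\sim\mathcal N(0,I_d)$ are independent. We treat both usual scalings of the task. Either $\rho_d=\rho\in(0,\infty)$ is fixed, or $\rho_d=\sqrt d$, which we denote by $\rho=\infty$. The normalized risk of a prediction $\widehat Y$ is

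$$\mathcal C_d=\frac Nd\,\mathbb E(\widehat Y-X_q^\top W)^2 .$$

The noise law is fixed and known. Lower bounds use only the first of the following conditions.

* **(A)** $f$ is everywhere positive and locally absolutely continuous, and its score $\psi=-f'/f$ has $I_f=\mathbb E\psi(\varepsilon)^2<\infty$.
* **(B)** The noise has mean zero and moments of every order.

Limiting only the size of the final summary would say little, since a rounded efficient estimate takes $O(d\log d)$ bits. What distinguishes an attention memory is that any group of records acts on it through a small partial state.

**Definition 3.1 (Pooled memory).** A statistic $S=S(D)$ is a *$B$-bit pooled memory* if, for every $\mathcal I\subseteq\{1,\dots,N\}$, there is a function $M_{\mathcal I}$ of $(Z_i)_{i\in\mathcal I}$ with at most $2^B$ values such that $S$ is a function of $M_{\mathcal I}$ and $(Z_i)_{i\notin\mathcal I}$. We call such a memory *query-blind*. In a *query-aware* memory, all these functions may also depend on $X_q$. A decoder is any function of $(S,X_q)$. All maps are measurable.

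There are two basic examples.

1. Let $S=\sum_i\phi_i(Z_i)$, where the $\phi_i$ are arbitrary maps into $m$ fixed-point numbers of $O(\log d)$ bits. For polynomial $N$, partial sums give $B=O(m\log d)$. This covers linear attention with any tokenwise network, positional encoding, or input-independent decay.
2. Let $S$ be the output of a recurrent machine with $2^B$ states, and suppose this output never depends on the order of the records. Take $M_{\mathcal I}$ to be the state after reading the records in $\mathcal I$ first. This covers max pooling and hash-based sampling.

Section 4 treats softmax and real arithmetic.

For $\rho=\infty$, let $\mathcal H=L^2(f)$ and let $\mathcal P_{P-1}$ consist of its polynomials of degree below $P$. For finite $\rho$, let $\mathcal H$ be the $L^2$ space of the pair $(e,y)=(\varepsilon,\rho G+\varepsilon)$, with $G$ an independent standard normal. In that case $\mathcal P_{P-1}$ consists of the elements of the form $\sum_{l<P}c_l(y)e^l$. Both subspaces are closed (Lemma A.3). Set

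$$J_P=\|\Pi_{\mathcal P_{P-1}}\psi\|_{\mathcal H}^2 . \tag{1}$$

Under (A) and (B), the case $\rho=\infty$ is the hierarchy of Anonymous (2026), with $J_1=0$ and $J_2=1/\operatorname{Var}\varepsilon$. We write $1/0=\infty$.

### 3.2 A lower bound for every memory

**Theorem 3.2 (The cost of beating degree-$P$ moments).** *Assume (A), and fix $\rho\in(0,\infty]$ and an integer $P\ge1$. Let $d\to\infty$ with $N/d\to\infty$ and $\log N=O(\log d)$. Put $k=P+1$ for query-blind memories and $k=P$ for query-aware memories. If*

$$B\le\frac{\min\{d^k,\;Nd\}}{(\log d)^{P+3}}, \tag{2}$$

*then every sequence of $B$-bit pooled memories and decoders satisfies $\liminf\mathcal C_d\ge1/J_P$.*

**Why polynomials appear.** The definition of a memory does not mention polynomials. They enter through three steps.

First, the part of the score orthogonal to $\mathcal P_{P-1}$ is, after multiplication by the density, a limit of $P$th derivatives.

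Second, write the task as a coarse task $V$ plus a small Gaussian displacement in a direction $U$. Integration by parts turns a $P$th derivative into a degree-$P$ Hermite polynomial in $U$. Its coefficients form a moment tensor of the covariates, of order $P+1$ once the query is included.

Third, a constant fraction of the records can be selected so that their law depends, up to negligible error, on $V$ alone. Their partial state is formed without knowledge of $U$. It must therefore describe a substantial part of the entire tensor, which costs about $\min\{d^{P+1},Nd\}$ bits. A query-aware memory knows one of the tensor's directions in advance, which lowers the order by one.

Appendix A gives the proof.

### 3.3 The memory–risk law

**Theorem 3.3 (Optimal risk as a function of memory).** *Assume (A) and (B). Fix $\rho\in(0,\infty]$ and $\nu>1$, and let $N=\lfloor d^\nu\rfloor$. Let $\mathcal C_d^*(\beta)$ be the infimum of $\mathcal C_d$ over all query-blind $d^\beta$-bit pooled memories and all decoders. Then*

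$$\lim_{d\to\infty}\mathcal C_d^*(\beta)=
\begin{cases}
1/J_{\lfloor\beta\rfloor}, & 1<\beta<\nu+1,\ \beta\notin\mathbb Z,\\[2pt]
1/I_f, & \beta>\nu+1 .
\end{cases} \tag{3}$$

*For query-aware memories and $\beta>2$, the same law holds with $J_{\lfloor\beta\rfloor+1}$ in place of $J_{\lfloor\beta\rfloor}$.*

**The optimal memories.** For $\rho=\infty$ and $P=\lfloor\beta\rfloor\ge2$, the rounded complete moments of $(X,Y)$ through degree $P$ attain the first line of (3). This memory does not depend on $f$, so tailoring features to the noise law brings no first-order gain. For finite $\rho$, the optimum is approached by label-weighted moments $\sum_ig_l(Y_i)X_i^{\otimes(l+1)}$, $l<P$. Thus nonlinear functions of the label can help, while polynomials in the covariates still suffice. Appendix B gives the decoders.

### 3.4 The price of full efficiency

Write $\deg\log f=\infty$ when $\log f$ is not a polynomial.

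**Corollary 3.4 (Smallest efficient memory).** *In the setting of Theorem 3.3,*

$$\inf\{\beta:\ \mathcal C_d^*(\beta)\to1/I_f\}=\min\{\deg\log f,\ \nu+1\}.$$

Asymptotic efficiency is a much weaker demand than sufficiency. Its memory exponent is nevertheless that of the cheaper of two sufficient statistics: the moments that determine the likelihood, when they exist, and the prompt itself.

With heavy tails, compression changes the rate of convergence.

**Corollary 3.5 (Infinite variance).** *Assume (A), $\mathbb E\varepsilon^2=\infty$, $\rho=\infty$, and $N=\lfloor d^\nu\rfloor$ with $\nu>1$. For every $\beta<\nu+1$, all $d^\beta$-bit pooled memories, including query-aware ones, have $\mathcal C_d\to\infty$.*

## 4 The One-Layer Boundary and a Two-Round Escape

### 4.1 Width bounds for linear and softmax attention

Fix an integer $K\ge1$. A *linear layer* has state $O=\sum_i\phi_i(Z_i)\in\mathbb R^m$. A *softmax layer* has output $O\in\mathbb R^m$ obtained by concatenating any number of heads

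$$\frac{\sum_ie^{\ell_i}v_i}{\sum_ie^{\ell_i}} .$$

Each head has its own logits $\ell_i$ and vector values $v_i$, which are arbitrary measurable functions of $(i,Z_i,X_q)$. All features, logits, and values have entries bounded by $d^K$. Arithmetic is exact.

We allow two kinds of readout:

* $F(O,X_q)$, where $F$ is $d^K$-Lipschitz in $O$;
* $F(O+d^{-K}G,X_q)$, where $F$ is any measurable map and $G$ is an independent standard Gaussian vector.

Some precision condition is necessary, because one exact real sum can encode the whole rounded prompt.

**Theorem 4.1 (Attention width).** *Let $f,\rho,P,N$ be as in Theorem 3.2. Put $k=P+1$ for a linear layer and $k=P$ for a softmax layer. If $m\le\min\{d^k,Nd\}/(\log d)^{P+6}$, then $\liminf\mathcal C_d\ge1/J_P$.*

For example, take $\rho=\infty$ and symmetric noise satisfying (A) and (B), so that $J_3=J_2$. Any constant-factor improvement on least squares then needs, up to logarithms, $\min\{d^4,Nd\}$ linear state entries or softmax width $\min\{d^3,Nd\}$.

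### 4.2 A second round restores efficiency

**Corollary 4.2 (Depth separation).** *Assume (A) and (B), with $\log f$ not a polynomial. Let $N=\lfloor d^\nu\rfloor$, $\nu>1$, and $P=\lceil\nu\rceil+1$. Every linear or softmax layer with $m\le Nd/(\log d)^{P+6}$ has*

$$\liminf\mathcal C_d\ge1/J_P>1/I_f .$$

*For every $\epsilon>0$, two rounds of sums with $O(\log d)$-bit entries attain $\limsup\mathcal C_d\le1/I_f+\epsilon$, when the second round's features may depend on the first round's sums. They use $O(d^2)$ sums if $\rho=\infty$ and $O(d)$ sums if $\rho<\infty$.*

Since $\nu$ is arbitrary, no fixed polynomial width makes one layer efficient at all polynomial context lengths. The two-round construction is the classical one-step estimator (Bickel, 1975), used for attention by Anonymous (2026). The new part is that no choice of one-layer features can replace it.

## 5 Discussion

The moment hierarchy describes the limits of all pooled memories in this model. A richer feature map does not change its levels, and query-dependent weighting shifts them by at most one degree. Larger gains require either retaining nearly as many bits as the prompt contains or letting the features depend on what has already been learned.

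**Scope and next questions.** Our proofs use Gaussian covariates and an isotropic Gaussian prior. They locate each transition up to logarithmic factors and do not describe the risk inside it. Definition 3.1 concerns every subset of the records. It generally excludes input-dependent gates, delta-rule updates, and networks that mix records before the aggregation. Some such exclusion is necessary, by Corollary 4.2. It remains open how little interaction between records is enough to escape the law, and whether the law persists for non-Gaussian designs.

## A Proof of the Lower Bound

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|_p$ for the $L^p$ norm, and $\varphi_v$ for the $\mathcal N(0,v)$ density. Constants $C$ do not depend on $d$ or on the memory.

### A.1 What a short message reveals about a moment tensor

**Lemma A.1 (Variance explained by $B$ bits).** *Let $G$ be a standard Gaussian vector, $F$ a Lipschitz map into a Euclidean space, and $M$ a function of $G$ with at most $2^B$ values. Then*

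$$\mathbb E\big|\mathbb E[F(G)\mid M]-\mathbb EF(G)\big|^2\le4B\,\mathbb E\|DF(G)\|_{\rm op}^2 .$$

*Proof.* Let $E$ be an event of probability $p>0$ and $u$ a unit vector. Jensen's inequality gives $\exp(\lambda\mathbb E[u^\top G\mid E])\le e^{\lambda^2/2}/p$ for every $\lambda$. Hence $|\mathbb E[G\mid E]|^2\le2\log(1/p)$. Summing over the values of $M$ gives

$$\mathbb E|\mathbb E[G\mid M]|^2\le2B\log2 . \tag{4}$$

Let $G'$ be an independent copy of $G$. Put $G_s=G\sin s+G'\cos s$ and $\dot G_s=G\cos s-G'\sin s$. For each $s$ these are independent standard Gaussian vectors. Almost surely,

$$F(G)-F(G')=\int_0^{\pi/2}DF(G_s)\dot G_s\,ds .$$

Given $G_s$, the message is a function of $\dot G_s$ with at most $2^B$ values. Jensen's inequality and the conditional form of (4) give

$$\mathbb E\big|\mathbb E[DF(G_s)\dot G_s\mid M]\big|^2
\le\mathbb E\big|DF(G_s)\,\mathbb E[\dot G_s\mid M,G_s]\big|^2
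\le2B\log2\;\mathbb E\|DF(G)\|_{\rm op}^2 .$$

Apply Minkowski's inequality in $s$, and note that $(\pi/2)^2\,2\log2<4$. □

Fix $k\ge1$ and let $n=d-2\ge k$. For $x\in\mathbb R^n$, let $\vartheta(x)$ be the Euclidean projection of $x/\sqrt d$ onto the unit ball. Let $\Phi(x)$ be the tensor $\vartheta(x)^{\otimes k}$ with every entry that has a repeated index set to zero. Then $|\Phi|\le1$, and $\Phi$ is $k/\sqrt d$-Lipschitz. By sign symmetry, it has mean zero under the standard Gaussian law.

**Lemma A.2 (Moment tensors are incompressible).** *Let $G_i$ be finitely many independent $\mathcal N(0,I_n)$ vectors, let $b_i$ be constants, and let $M$ be a function of $(G_i)$ with at most $2^B$ values. Then*

$$\mathbb E\Big|\mathbb E\Big[\sum_ib_i\Phi(G_i)\,\Big|\,M\Big]\Big|^2
\le C_kB\left(\frac{\sum_ib_i^2}{d^k}+\frac{\log d}{d}\max_ib_i^2\right).$$

*Proof.* The map $\Phi$ takes values in a space of dimension $\binom nk$, with an orthonormal basis indexed by $k$-subsets of the coordinates. For $F=\sum_ib_i\Phi(G_i)$,

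$$DF\,DF^\top=\sum_iA_i,\qquad A_i=b_i^2\,D\Phi(G_i)D\Phi(G_i)^\top,\qquad\|A_i\|_{\rm op}\le b_i^2k^2/d .$$

The matrix $\mathbb E[D\Phi\,D\Phi^\top]$ commutes with the action of coordinate sign changes, so it is diagonal in this basis. Invariance under coordinate permutations makes it scalar. Its trace is at most $nk^2/d\le k^2$, so its norm is at most $k^2/\binom nk$.

For independent positive semidefinite $p\times p$ matrices of norm at most $R$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that

$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le(e-1)\Big\|\sum_i\mathbb EA_i\Big\|_{\rm op}+R\log p .$$

Combine this with Lemma A.1. □

### A.2 The score directions that polynomials miss

For finite $\rho$, a *test function* is $a\in C_c^\infty(\mathbb R^2)$, and we put $\mathcal D=\partial_e+(y-e)/\rho^2$. For $\rho=\infty$, a test function is $a\in C_c^\infty(\mathbb R)$, regarded as independent of $y$, and $\mathcal D=\partial_e$. Define the bounded continuous function

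$$h_a(e,y)=\mathcal D^Pa(e,y)/f(e).$$

**Lemma A.3 (Derivative representation).** *The orthogonal complement of the linear space $\{h_a\}$ in $\mathcal H$ is $\mathcal P_{P-1}$. Consequently $\inf_a\|\psi-h_a\|_{\mathcal H}^2=J_P$.*

*Proof.* Every $u\in\mathcal H$ is locally integrable, because the underlying density is positive and continuous. For finite $\rho$,

$$\langle u,h_a\rangle_{\mathcal H}=\iint u(e,y)\,\partial_e^P\{a(e,y)\varphi_{\rho^2}(y-e)\}\,de\,dy .$$

The expression in braces ranges over all of $C_c^\infty(\mathbb R^2)$. For $\rho=\infty$, the inner product is $\int u\,a^{(P)}$. In both cases, $u$ is orthogonal to every $h_a$ exactly when $\partial_e^Pu=0$ in distributions. This says that $u$ is almost everywhere a polynomial in $e$ of degree below $P$.

The closure of $\{h_a\}$ is therefore $\mathcal P_{P-1}^\perp$. The distance from $\psi$ to this space is $\|\Pi_{\mathcal P_{P-1}}\psi\|_{\mathcal H}$. □

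### A.3 From risk to retained variance

Let $\eta=(K_0\log d)^{-1/2}$, where $K_0$ is a large constant chosen below. For large $d$, realize the task as

$$W=V+\frac{\eta}{\sqrt d}U,\qquad V\sim\mathcal N\Big(0,\frac{\rho_d^2-\eta^2}{d}I_d\Big),\qquad U\sim\mathcal N(0,I_d),$$

with $V$ and $U$ independent. Put $\Theta=(V,U,X_q)$. For a record $Z=(X,Y)$, define

$$r=\frac{|X|}{\sqrt d},\qquad\theta=\frac X{|X|},\qquad\xi=\theta^\top X_q,\qquad\zeta=\theta^\top U,\qquad e^0=Y-X^\top V=\varepsilon+\eta r\zeta .$$

Both $\xi$ and $\zeta$ are standard normal, and $\xi$ is independent of $(V,U,Z)$.

For sigma-fields $\mathcal A\subseteq\mathcal F$, write

$$\|T\|_{\mathcal F|\mathcal A}=\big\|\mathbb E[T\mid\mathcal F]-\mathbb E[T\mid\mathcal A]\big\|_2 .$$

This is a seminorm in $T$, and it increases with $\mathcal F$. For a function $t=t(\Theta,Z)$, measure the part retained by the memory by

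$$[t]=N^{-1/2}\Big\|\sum_it(\Theta,Z_i)\Big\|_{\sigma(S,\Theta)|\sigma(\Theta)} .$$

We use two properties:

$$[t]\le\|t\|_2,\qquad[\bar t\,]\le[t]\quad\text{for }\bar t=\mathbb E[t\mid W,X_q,Z]. \tag{5}$$

The first holds because the records are independent given $\Theta$. For the second, let $T$ and $\bar T$ be the corresponding sums and put $\Theta_0=(W,X_q)$. Since $\Theta$ and $D$ are independent given $\Theta_0$,

$$\mathbb E[\bar T\mid S,\Theta]-\mathbb E[\bar T\mid\Theta]
=\mathbb E[T\mid S,\Theta_0]-\mathbb E[T\mid\Theta_0]
=\mathbb E\big[\mathbb E[T\mid S,\Theta]-\mathbb E[T\mid\Theta]\ \big|\ S,\Theta_0\big].$$

Jensen's inequality proves the claim.

**Lemma A.4 (Van Trees bound).** *Every decoder of finite risk satisfies*

$$1\le\sqrt{\mathcal C_d}\,\Big([r\xi\psi(\varepsilon)]+\rho_d^{-1}\sqrt{d/N}\Big).$$

*Proof.* We follow Gill & Levit (1995). Let $\pi$ be the prior density and $\Psi=\sum_iX_i\psi(\varepsilon_i)$. The density $f$ is bounded, since $f'\in L^1$. For fixed data, $\pi(w)\prod_if(Y_i-X_i^\top w)$ is therefore locally absolutely continuous along lines and has Gaussian decay. Integration by parts in the direction $X_q$ gives

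$$\mathbb E\Big[(\widehat Y-X_q^\top W)\,X_q^\top\big(\Psi-dW/\rho_d^2\big)\Big]=\mathbb E|X_q|^2=d .$$

The integrand is integrable by Cauchy–Schwarz. Its first factor is a function of $(S,\Theta)$, so $X_q^\top\Psi$ may be replaced by its conditional expectation given $(S,\Theta)$.

Now $X_q^\top\Psi=\sqrt d\sum_ir_i\xi_i\psi(\varepsilon_i)$ is centered given $\Theta$. That conditional expectation thus has $L^2$ norm $\sqrt{Nd}\,[r\xi\psi]$. The prior term has norm $d/\rho_d$. Apply Cauchy–Schwarz. □

### A.4 A Hermite representation

Fix a test function $a$ supported in $\{|e|\le L\}$. Let $\mathrm{He}_P$ be the probabilists' Hermite polynomial. Define

$$\mathcal G=\{|\eta r\zeta|\le1\},\qquad t=\xi\,a(e^0,Y)\,\mathrm{He}_P(\zeta)\,\frac{\mathbf 1_{\mathcal G}}{f(\varepsilon)} . \tag{6}$$

Gaussian tail bounds give

$$\Pr(\mathcal G^c)\le\Pr(r>2)+\Pr\big(|\zeta|>1/(2\eta)\big)\le e^{-d/2}+2d^{-K_0/8}. \tag{7}$$

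**Lemma A.5 (Reduction to one Hermite degree).** *We have $[\xi h_a(\varepsilon,Y)]\le\eta^{-P}[t]+o(1)$.*

*Proof.* Let $\omega(e)=\mathbf 1\{|e|\le L+1\}/f(e)$, which is bounded, and put

$$t'=\xi\,\omega(\varepsilon)\,a(e^0,Y)\,\mathrm{He}_P(\zeta).$$

Then $t=t'\mathbf 1_{\mathcal G}$. By (7), $\|t-t'\|_2\le C\Pr(\mathcal G^c)^{1/4}=o(\eta^P)$.

Put $v=r^2(\rho_d^2-\eta^2)$. For fixed $X$, the components of $V$ and $U$ along $X$ are independent of their other components. Hence, given $(W,X_q,Z)$, the density of $\zeta$ is proportional to

$$\varphi_v(Y-\varepsilon-\eta r\zeta)\,\varphi_1(\zeta).$$

Apply the identity $\int F\,\mathrm{He}_P\,\varphi_1=\int F^{(P)}\varphi_1$ to $F(\zeta)=a(e^0,Y)\varphi_v(Y-e^0)$. Leibniz's rule gives

$$\mathbb E[a(e^0,Y)\mathrm{He}_P(\zeta)\mid W,X_q,Z]=\eta^P\,\mathbb E[A\mid W,X_q,Z],$$

where

$$A=\sum_{l=0}^P\binom Pl\frac{r^{P-l}}{(\rho_d^2-\eta^2)^{l/2}}\,
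\mathrm{He}_l\Big(\frac{X^\top V}{\sqrt v}\Big)\,\partial_e^{P-l}a(e^0,Y).$$

The variable $X^\top V/\sqrt v$ is standard normal, so each moment of $A$ is bounded in $d$. Moreover $r\to1$ and $e^0-\varepsilon\to0$ in probability. If $\rho=\infty$, the terms with $l\ge1$ tend to zero. If $\rho$ is finite, then $X^\top V/\sqrt v-(Y-\varepsilon)/\rho\to0$ in probability, and

$$\mathcal D^Pa=\sum_{l=0}^P\binom Pl\rho^{-l}\,\mathrm{He}_l\Big(\frac{y-e}{\rho}\Big)\,\partial_e^{P-l}a .$$

In both cases $A-\mathcal D^Pa(\varepsilon,Y)\to0$ in probability, and hence in $L^4$.

Since $\omega\,\mathcal D^Pa=h_a$, it follows that $\|\eta^{-P}\,\overline{t'}-\xi h_a\|_2\to0$. The two properties in (5) finish the proof. □

### A.5 Records that do not reveal the displacement

**Lemma A.6 (The Hermite component is not retained).** *For sufficiently large $K_0$,*

$$[t]^2\le C\left(\frac1{\sqrt d}+\frac B{d^k}+\frac{B\log^2d}{Nd}\right).$$

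*Proof.* **Selecting records.** Let $c=\min_{|e|\le L+1}f(e)>0$. Given $(\Theta,D)$, put each index $i$ in a set $\mathcal I$ independently, with probability

$$\frac{c\,\mathbf 1\{|e_i^0|\le L\}\,\mathbf 1_{\mathcal G_i}}{f(\varepsilon_i)}\le1 .$$

Write $a_i=a(e_i^0,Y_i)$, and define

$$T=\sum_{i\in\mathcal I}\xi_ia_i\,\mathrm{He}_P(\zeta_i),\qquad
\mathcal F=\sigma\big(\Theta,\mathcal I,M_{\mathcal I},(Z_i)_{i\notin\mathcal I}\big).$$

Then $\mathbb E[T\mid\Theta,D]=c\sum_it(\Theta,Z_i)$. Definition 3.1 holds for every subset, so $S$ is $\mathcal F$-measurable even though $\mathcal I$ depends on the data. Therefore

$$c^2N[t]^2\le\|T\|_{\mathcal F|\sigma(\Theta)}^2 . \tag{8}$$

**Removing the dependence on $U$.** Given $\Theta$, the joint density of $(X_i,e_i^0)$ on the event $i\in\mathcal I$ is

$$c\,\gamma_d(x)\,\mathbf 1\{|e^0|\le L\}\,\mathbf 1\{|x^\top(W-V)|\le1\},$$

where $\gamma_d$ is the standard Gaussian density on $\mathbb R^d$. Only the last indicator involves $U$.

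Define an *ideal law* as follows. The law of $\Theta$ is unchanged, and the pairs (selection indicator, record) remain independent given $\Theta$. Each index is selected with probability $2Lc<1$. A selected record has $X\sim\mathcal N(0,I_d)$, an independent $e^0$ uniform on $[-L,L]$, and $Y=X^\top V+e^0$. An unselected record has the same conditional law as before. Given $\Theta$, the two laws of $(\mathcal I,D)$ differ in total variation by at most $N\Pr(\mathcal G^c\mid\Theta)$.

For a random variable with $|T|\le R$,

$$\operatorname{Var}(\mathbb E[T\mid\mathcal F])=\sup_g\mathbb E(2gT-g^2)-(\mathbb ET)^2,$$

where $g$ ranges over $\mathcal F$-measurable functions bounded by $R$. A change of law by $\tau$ in total variation thus changes this variance by at most $8R^2\tau$.

Apply this given $\Theta$, with $R=CN|X_q|(1+|U|)^P$. By Cauchy–Schwarz, passing to the ideal law changes the right side of (8) by at most

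$$CN^3d^{P+1}\Pr(\mathcal G^c)^{1/2}.$$

By (7) and $\log N=O(\log d)$, a large $K_0$ makes this $o(1)$. All remaining expectations in this proof are under the ideal law.

**Reducing to a tensor.** Let $\mathbf{He}_P(U)$ be the symmetric Hermite tensor. It satisfies $\mathrm{He}_P(\theta^\top U)=\langle\mathbf{He}_P(U),\theta^{\otimes P}\rangle$ for unit $\theta$. It also satisfies $\mathbb E\langle\mathbf{He}_P(U),\mathbf A\rangle^2\le P!\,|\mathbf A|^2$ for every fixed tensor $\mathbf A$. We have $T=\langle\mathbf H,\mathbf T\rangle$, with the following tensors of order $k$ and sigma-field $\mathcal A$:

$$\begin{array}{llll}
\text{query-blind:}&\mathbf H=X_q\otimes\mathbf{He}_P(U),&\mathbf T=\sum_{i\in\mathcal I}a_i\,\theta_i^{\otimes k},&\mathcal A=\sigma(V);\\[3pt]
\text{query-aware:}&\mathbf H=\mathbf{He}_P(U),&\mathbf T=\sum_{i\in\mathcal I}a_i\xi_i\,\theta_i^{\otimes k},&\mathcal A=\sigma(V,X_q).
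\end{array}$$

Given $(\Theta,\mathcal I)$, the selected and unselected records are independent. The collection consisting of $\mathcal A$, $\mathcal I$, and the selected records determines $\mathbf T$ and $M_{\mathcal I}$. It is independent of the remaining components of $\Theta$, which determine $\mathbf H$. Hence

$$\mathbb E[T\mid\mathcal F]-\mathbb E[T\mid\Theta]
=\big\langle\mathbf H,\ \mathbb E[\mathbf T\mid\mathcal A']-\mathbb E[\mathbf T\mid\mathcal A]\big\rangle,
\qquad\mathcal A'=\sigma(\mathcal A,\mathcal I,M_{\mathcal I}).$$

Averaging over the independent tensor $\mathbf H$ gives

$$\|T\|_{\mathcal F|\sigma(\Theta)}^2\le P!\,\|\mathbf T\|_{\mathcal A'|\mathcal A}^2 . \tag{9}$$

**Separating the weights from the covariates.** Choose, measurably in $\mathcal A$, an orthonormal basis whose first $d-2$ vectors are orthogonal to $V$, and also to $X_q$ in the query-aware case. Let $X_i^\circ$ be the projection of $X_i$ onto their span, and define $\Phi$ in this basis. Put $b_i=a_i$ in the query-blind case and $b_i=a_ir_i\xi_i=a_iX_q^\top X_i/\sqrt d$ in the query-aware case. Set

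$$\mathbf T^\circ=\sum_{i\in\mathcal I}b_i\Phi(X_i^\circ).$$

For a selected record, the entries of $\theta^{\otimes k}$ with a repeated index have squared norm at most $\binom k2\sum_j\theta_j^4$. This has mean $3\binom k2/(d+2)$. Also,

$$|\theta-\vartheta(X^\circ)|\le|r-1|+|X-X^\circ|/\sqrt d .$$

Thus $|\theta^{\otimes k}-\Phi(X^\circ)|$ has second moment $O(1/d)$. It is bounded by two, so its fourth moment is also $O(1/d)$. By Cauchy–Schwarz, each summand of $\mathbf T-\mathbf T^\circ$ has second moment $O(d^{-1/2})$ in both cases. Counting unselected indices as zero, the $N$ summands are independent given $\mathcal A$. Therefore

$$\|\mathbf T-\mathbf T^\circ\|_{\mathcal A'|\mathcal A}^2\le CN/\sqrt d . \tag{10}$$

Finally, condition on

$$\mathcal B=\sigma\big(\mathcal A,\mathcal I,(e_i^0,X_i-X_i^\circ)_{i\in\mathcal I}\big).$$

The weights $b_i$ are now constants. The $X_i^\circ$, $i\in\mathcal I$, are independent standard Gaussian vectors, and $M_{\mathcal I}$ is a function of them with at most $2^B$ values. In particular $\mathbb E[\mathbf T^\circ\mid\mathcal B]=0$.

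The $a_i$ are bounded, and $X_q^\top X_i/\sqrt d$ is Gaussian with variance $|X_q|^2/d$ given $(X_q,\mathcal I)$. So $\mathbb E\sum_{i\in\mathcal I}b_i^2\le CN$ and $\mathbb E\max_{i\in\mathcal I}b_i^2\le C\log N$, with an empty maximum read as zero. Jensen's inequality and Lemma A.2 give

$$\|\mathbf T^\circ\|_{\mathcal A'|\mathcal A}^2\le\mathbb E\big|\mathbb E[\mathbf T^\circ\mid\mathcal B,M_{\mathcal I}]\big|^2
\le CB\Big(\frac N{d^k}+\frac{\log^2d}d\Big). \tag{11}$$

Combine (8)–(11) and divide by $N$. □

*Proof of Theorem 3.2.* Fix a test function $a$. Since $\eta^{-2P}=(K_0\log d)^P$, Lemma A.6 and (2) give $\eta^{-2P}[t]^2=O(1/\log d)$. Lemma A.5 then gives $[\xi h_a]\to0$. By (5),

$$[r\xi\psi]\le\|(r-1)\xi\psi(\varepsilon)\|_2+\|\psi(\varepsilon)-h_a(\varepsilon,Y)\|_2+[\xi h_a].$$

The first term tends to zero by independence. The second equals $\|\psi-h_a\|_{\mathcal H}$ if $\rho=\infty$. For finite $\rho$ it converges to that value by dominated convergence, because $Y=|W|G+\varepsilon$ with $|W|\to\rho$ in probability.

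Taking the infimum over $a$ and using Lemma A.3 gives $\limsup[r\xi\psi]\le\sqrt{J_P}$. Lemma A.4 completes the proof. □

## B Matching Memories and Decoders

Throughout this appendix, assume (A), (B), and $N=\lfloor d^\nu\rfloor$ with $\nu>1$. Let $\mathbf X$ be the design matrix and $\delta=\sqrt{d/N}$. Write $A\prec x$ if $\|A\|_p=O(d^\epsilon x)$ for all fixed $p<\infty$ and $\epsilon>0$. By Hölder's inequality, such bounds multiply without any independence assumption.

### B.1 A one-step decoder in growing dimension

Call a smooth function $g(e,y)$ *admissible* if it and its partial derivatives through order three are bounded by a polynomial in $|e|$, uniformly in $y$. If $\rho=\infty$, we also require that it not depend on $y$. Evaluating derivatives at $(\varepsilon,\sqrt vG+\varepsilon)$, define

$$\alpha(v)=\mathbb E\,\partial_eg,\qquad\kappa(v)=\mathbb E\,\partial_yg,\qquad\chi(v)=\mathbb E\,\partial_y^2\partial_eg .$$

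These functions are bounded, and the heat equation shows that $\alpha$ and $\kappa$ are Lipschitz. Put $j=\langle g,\psi\rangle_{\mathcal H}$. Integration by parts in $\varepsilon$ gives $j=\alpha(\rho^2)+\kappa(\rho^2)$ for finite $\rho$. For $\rho=\infty$, it gives $\alpha\equiv j$, while $\kappa\equiv\chi\equiv0$.

Let the pilot $\widetilde W$ be least squares if $\rho=\infty$, and $N^{-1}\sum_iX_iY_i$ otherwise. For $j\ne0$, define

$$\widehat W=\widetilde W+\frac1j\Big\{\frac1N\sum_iX_i\,g(Y_i-X_i^\top\widetilde W,\,Y_i)-\kappa(|\widetilde W|^2)\widetilde W\Big\}. \tag{12}$$

**Lemma B.1 (One-step risk).** *The prediction $X_q^\top\widehat W$ satisfies $\limsup\mathcal C_d\le\|g\|_{\mathcal H}^2/j^2$.*

*Proof.* **The pilot.** Put $\Delta=\widetilde W-W$. We first show that

$$|\Delta|\prec\delta,\qquad X_i^\top\Delta\prec\delta,\qquad\text{and, for finite }\rho,\quad W^\top\Delta\prec N^{-1/2}. \tag{13}$$

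We use the Marcinkiewicz–Zygmund bound $\|\sum A_i\|_p\le C_p(\sum\|A_i\|_p^2)^{1/2}$ for independent centered Euclidean vectors and $p\ge2$.

For least squares, condition on $\mathbf X$. The conditional $L^p$ norms of $\Delta$ and $X_i^\top\Delta$ are at most constant multiples of the square roots of $\operatorname{tr}(\mathbf X^\top\mathbf X)^{-1}$ and the $i$th leverage, respectively. Each diagonal entry of the inverse has law $1/\chi^2_{N-d+1}$, and the leverage has law $\mathrm{Beta}(d/2,(N-d)/2)$. Both the trace and the leverage are therefore $\prec d/N$.

For finite $\rho$, $\Delta=N^{-1}\sum_i(X_iY_i-W)$ is a centered independent average given $W$. This gives the first and third bounds. The $i$th summand contributes $\prec d/N$ to $X_i^\top\Delta$. The remaining sum is independent of $X_i$ and contributes $\prec\delta$.

**The empirical derivative.** Let $A_N=N^{-1}\sum_i\partial_eg(\varepsilon_i,Y_i)X_iX_i^\top$. Truncate its scalar weights at $d^\epsilon$. By (B), the discarded part is smaller than every power of $d$ in every $L^p$.

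Given $W$, the truncated summands evaluated on a unit vector are independent and subexponential with norm $O(d^\epsilon)$. Bernstein's inequality and a $1/4$-net of size $9^d$ bound the operator norm of their centered average by

$$Cd^\epsilon\big\{\sqrt{(d+s)/N}+(d+s)/N\big\}$$

with probability at least $1-2e^{-s}$. Thus $\|A_N-\mathbb E[A_N\mid W]\|_{\rm op}\prec\delta$. With unit weights, the same argument gives $\|\mathbf X\|_{\rm op}\prec\sqrt N$. It also gives $\mathbf X^\top\mathbf X\succeq NI_d/4$ with probability at least $1-2e^{-d}$ for large $d$.

**The expansion.** Write $g_i=g(\varepsilon_i,Y_i)$. Taylor's theorem and (13) give

$$g(\varepsilon_i-X_i^\top\Delta,Y_i)=g_i-\partial_eg(\varepsilon_i,Y_i)X_i^\top\Delta+R_i,\qquad R_i\prec\delta^2 .$$

Hence $Q=N^{-1}\sum_iX_iR_i$ satisfies $|Q|\le N^{-1}\|\mathbf X\|_{\rm op}(\sum_iR_i^2)^{1/2}\prec\delta^2$.

With $v=|W|^2$, Gaussian integration by parts gives

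$$\mathbb E[X_ig_i\mid W]=\kappa(v)W,\qquad\mathbb E[A_N\mid W]=\alpha(v)I_d+\chi(v)WW^\top .$$

Substituting in (12),

$$\begin{aligned}
j(\widehat W-W)={}&\frac1N\sum_i\{X_ig_i-\kappa(v)W\}-(A_N-\mathbb E[A_N\mid W])\Delta+Q\\
&+\{j-\alpha(v)-\kappa(v)\}\Delta-\chi(v)WW^\top\Delta-\{\kappa(|\widetilde W|^2)-\kappa(v)\}\widetilde W .
\end{aligned}$$

The second line vanishes if $\rho=\infty$. Otherwise it is $\prec N^{-1/2}+\delta^2$, by (13), $v-\rho^2\prec d^{-1/2}$, and $|\widetilde W|^2-v=2W^\top\Delta+|\Delta|^2$. All terms after the first are therefore $o(\delta)$ in $L^2$.

The first term is a centered independent average given $W$. Its second moment is at most

$$N^{-1}\mathbb E[|X_1|^2g_1^2]=\delta^2\big(\|g\|_{\mathcal H}^2+o(1)\big).$$

Isotropy of the query converts this into the stated prediction risk. □

### B.2 Storing the required sums

**Moment memories.** Suppose $J_P>0$. If $\rho=\infty$, take $g=\Pi_{\mathcal P_{P-1}}\psi$. This is admissible and has $\|g\|_{\mathcal H}^2/j^2=1/J_P$.

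For finite $\rho$, the admissible functions $\sum_{l<P}c_l(y)e^l$ with $c_l\in C_c^\infty$ are dense in $\mathcal P_{P-1}$. To see this, first truncate to a compact interval in $y$. The matrix $\big(\int e^{l+l'}f(e)\varphi_{\rho^2}(y-e)\,de\big)_{l,l'<P}$ is continuous in $y$ and positive definite. On compact intervals, the $\mathcal H$ norm is therefore equivalent to the Lebesgue $L^2$ norm of the coefficients, which can then be smoothed. Hence $\|g\|_{\mathcal H}^2/j^2$ can be made arbitrarily close to $1/J_P$.

In both cases write $g(y-s,y)=\sum_{l<P}g_l(y)s^l$. The sum in (12) is obtained by contracting the tensors

$$\sum_ig_l(Y_i)X_i^{\otimes(l+1)},\qquad l<P,$$

with powers of $\widetilde W$. These tensors have $O(d^P)$ entries. If $\rho=\infty$, the entries are linear combinations of moments of degree at most $P$. A query-aware memory contracts one index with $X_q$ before summing, and needs $O(d^{P-1})$ entries. The pilot takes $O(d^2)$ further sums if $\rho=\infty$, and $d$ otherwise.

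**Full efficiency.** Take $g=g(e)\in C_c^\infty$ close to $\psi$ in $L^2(f)$. Then $\|g\|_{\mathcal H}^2/j^2$ is arbitrarily close to $1/I_f$. The decoder (12) can be evaluated from the $N(d+1)$ entries of the prompt, stored in separate slots. It can also be evaluated from the pilot sums followed by a second round of $d$ sums.

**Finite precision.** In each construction, clip every per-record feature to $[-d^K,d^K]$ and round it to a multiple of $d^{-K}$. Each stored sum then takes $O(\log d)$ bits.

Let $\mathcal E$ be the event that $|W|$, $|X_q|$, and all $|X_i|,|Y_i|$ are at most $d^2$, and that $\mathbf X^\top\mathbf X\succeq NI_d/4$. Its complement has probability smaller than every power of $d$. On $\mathcal E$, the features are polynomially bounded. Every step of the computation is also $d^{O(1)}$-Lipschitz in a $d^{-O(1)}$-neighborhood of its exact input. These exponents do not depend on $K$. For large $K$, rounding therefore changes the prediction by at most $1/N$ on $\mathcal E$.

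Clip the prediction to $[-d^4,d^4]$, and set it to zero if a required inverse does not exist. This cannot increase the error on $\mathcal E$, and it makes the contribution of $\mathcal E^c$ to the risk $o(1/N)$. Lemma B.1 thus holds for the rounded memories.

*Proof of Theorem 3.3.* Let $\beta<\nu+1$ be noninteger. Put $P=\lfloor\beta\rfloor$ in the query-blind case and $P=\lfloor\beta\rfloor+1$ in the query-aware case. Condition (2) holds for large $d$, which gives the lower bound.

If $J_P=0$, nothing more is needed. This includes the case $\rho=\infty$, $P=1$. In all other cases, the moment memory and its pilot use $O(d^{\lfloor\beta\rfloor}\log d)\le d^\beta$ bits. Their limiting risk is at most $1/J_P+\epsilon$, for any prescribed $\epsilon>0$.

If $\beta>\nu+1$, the rounded prompt fits in memory, which gives the upper bound $1/I_f$. Lemma A.4 and $[r\xi\psi]\le\|r\xi\psi\|_2=\sqrt{I_f}$ give the lower bound. □

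## C Proofs of the Consequences

*Proof of Corollary 3.4.* We have $J_P=I_f$ exactly when $\psi\in\mathcal P_{P-1}$. The score does not depend on $y$, so this means that $\psi$ is almost everywhere a polynomial of degree below $P$. As in Anonymous (2026), integration shows that this is equivalent to $\deg\log f\le P$. An integrable density has $\deg\log f\ge2$. Apply (3) and monotonicity in $\beta$. □

*Proof of Corollary 3.5.* The only polynomials in $L^2(f)$ are the constants, and $\mathbb E\psi(\varepsilon)=0$. Hence $J_P=0$ for all $P$. Apply Theorem 3.2 with $P=\lceil\nu\rceil+1$. □

*Proof of Theorem 4.1.* Let $K'$ be a large integer. We construct a pooled memory of $O(m\log^2d)$ bits that determines a vector $O'$ within $2Nd^{K-K'}$ of $O$ in each coordinate. For a linear layer, round each feature to a multiple of $d^{-K'}$ and sum. This memory is query-blind.

For a softmax head, put $\ell^*=\max_i\lfloor\ell_i\rfloor$. Round the entries of $e^{\ell_i-\ell^*}(v_i,1)$ toward zero to multiples of $d^{-K'}$, and store their sum. The rounded denominator is at least one, so the resulting ratio has the required accuracy.

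To verify Definition 3.1, fix a nonempty $\mathcal I$ and put $\ell^*_{\mathcal I}=\max_{i\in\mathcal I}\lfloor\ell_i\rfloor$. Let $L_0=\lceil(K+K')\log d\rceil+1$. The message lists $\ell^*_{\mathcal I}$ and the rounded partial sum for each candidate value

$$\ell^*\in\{\ell^*_{\mathcal I},\dots,\ell^*_{\mathcal I}+L_0\}.$$

Together with the other records, this determines the true $\ell^*$. If that value is beyond the listed range, every term from $\mathcal I$ rounds to zero. Over all heads, the message has $O(m\log^2d)$ bits. The memory is query-aware.

In both cases (2) holds, so Theorem 3.2 applies to every decoder of $O'$. For a Lipschitz readout and large $K'$, replacing $O$ by $O'$ changes the prediction by at most $1/N$.

For a noisy readout, first clip $F$ to $[-d^4,d^4]$, which raises the risk by $o(1/N)$ at most. Given the data, task, and query, the laws of $O+d^{-K}G$ and $O'+d^{-K}G$ differ in total variation by at most $d^K|O-O'|$. For large $K'$, the two risks differ by $o(1/N)$. Averaging over $G$ gives a deterministic decoder of $O'$ with no larger risk. □

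*Proof of Corollary 4.2.* Here $d^P\ge Nd$, so Theorem 4.1 applies. The proof of Corollary 3.4 gives $J_P<I_f$. The two-round construction is in Section B.2. □

**The entries of Table 1.** Unit-variance Laplace noise has $I_f=2$ and $\mathbb E\varepsilon^{2l}=(2l)!/2^l$. Its score is odd, so only odd orthogonal polynomials contribute to (1). The monic ones of degrees $1,3,5$ have squared norms $1,\,54,\,32700$. Their inner products with $\psi$ equal their mean derivatives, which are $1,\,-3,\,50$. Hence

$$J_2=J_3=1,\qquad J_4=J_5=\tfrac76,\qquad J_6=J_7=\tfrac{271}{218}.$$

The values at the odd integers $\beta=3,5,7$ follow by monotonicity.
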